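# Optimal smoothing of the two-sample median test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moriyama and Maesono smooth the two-sample median test without using observations above the pooled median, and state a gain in local power of larger order than $N^{-1/2}$. We show that no kernel satisfies their condition for this gain, and we determine the largest gain that can be guaranteed. Level and power are taken in the worst case over log-concave densities, for comparable sample sizes and a given local shift scaled by the density at the median. Among all level $\alpha$ tests that stop at the pooled median, a rank test with explicit smoothed scores is best up to $O(1/N)$. It improves on the median test by an explicit constant times $N^{-1/2}$. For equal sample sizes, this is asymptotically one half of the gain available from the complete data. A two-stage test can recover all of the other half if and only if its null probability of continuing past the median is allowed to be of larger order than $N^{-1/4}$.

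---

Consider independent samples $X_1,\dots,X_m$ from $F(x)$ and $Y_1,\dots,Y_n$ from $F(x-\theta)$, where $F$ has density $f$ and median $z_0$. Put $N=m+n$, and suppose that $\lambda=m/N$ converges to a limit in $(0,1)$. We test $\theta=0$ against $\theta>0$ at a fixed level $\alpha\in(0,1)$. In a life test, the median test [17] allows the experiment to end once half of the units have failed. It is first-order efficient for the double exponential distribution, although its finite-sample power there is disappointing [9]. Moriyama and Maesono [18] smooth it with a one-sided kernel, which preserves the early stopping. Their Theorem 3 states a gain in local power of the order of the bandwidth $h$, where $\sqrt N h\to\infty$, and they leave the choice of $h$ open.

At a known density, a censored rank test can usually improve on the median test to first order (Gastwirth [10]). We ask what can be guaranteed when the density is only known to be log-concave. We bound the worst-case power of every level $\alpha$ test that stops near the median or later, and attain the bound up to $O(1/N)$ (Theorem 1). We then compute the $N^{-1/2}$ term of the power (Theorem 2) and its dependence on the probability of continuing the experiment (Theorem 3).

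The closest earlier results concern one double exponential sample. Fisher [8] found that the sample median loses information of order $\sqrt N$. Korolev and Bening [16] computed the $N^{-1/2}$ power loss of the sign test against the Neyman–Pearson test of a simple hypothesis, and Bening and Sipina [1] did the same for the test based on the sample median. Here location and shape are unknown, the data are censored, and the optimal test has to be found. The two-sample expansions of Bickel and van Zwet [3] need smooth densities and scores, so they do not apply. Our proofs use Doksum's comparison of rank tests under a tail ordering [6], Fisher's conditioning on the spacings [8], Stein's method [4], and the representation of a power difference through the likelihood ratio used by Bickel, Chibisov and van Zwet [2].

## 1 The median test and its smoothed versions

### 1.1 Tests that stop at a given rank

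Let $Z_{(1)}<\dots<Z_{(N)}$ be the pooled order statistics. Put $\varepsilon_i=1$ if $Z_{(i)}$ is one of the $X$'s and $\varepsilon_i=0$ otherwise, and let $e_i=\varepsilon_i-\lambda$. A test $\psi$ is a $[0,1]$-valued function of the sufficient statistic $(Z_{(i)},\varepsilon_i)_{i\le N}$. It *stops at $r$* if it depends only on the pairs with $i\le r$. It *stops at the median* if it stops at $\lfloor N/2\rfloor+1$.

We rescale the ranks and select a central window by
$$t_i=\frac{2i-N-1}{\sqrt N},\qquad I=\{i:|t_i|\le\log N\}.$$
For a score function $J$, define
$$T(J)=S_-+\sum_{i\in I}J(t_i)e_i,\qquad S_-=\sum_{t_i<-\log N}e_i .$$
For a rank statistic $T$, let $\psi[T]$ be the test that rejects for large $T$, randomized at its critical value to have size exactly $\alpha$. This test is distribution-free. The choice $J_0(t)=1(t<0)$ gives the median test.

### 1.2 Local power

The statistic of [18] is $\widetilde M=\sum_{i=1}^mK^*((Z-X_i)/h)$. Here $Z$ is the pooled median, $K^*(t)=\int_{-\infty}^tk^*$, and the possibly signed kernel $k^*$ vanishes on $(-\infty,0]$ and has integral one. Theorem 3 of [18] assumes that
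$$A^*_{1,1}=\int tk^*(t)\,dt=0\quad\text{and}\quad A^*_{1,1,1}=\int tk^*(t)K^*(t)\,dt>0 .$$
These two conditions are incompatible.

**Lemma 1.** *For every such kernel with $\int(1+t)|k^*(t)|\,dt<\infty$,*
$$A^*_{1,1,1}=A^*_{1,1}-\frac12\int_0^\infty\{1-K^*(t)\}^2dt<A^*_{1,1}.$$

*Proof.* Given in the Appendices.

In particular, the kernels in Remark 2 of [18] cannot have both properties stated there. Theorem 3 of [18] therefore does not establish a gain from smoothing.

### 1.3 Guaranteed power

A test has *level $\alpha$* if $E\psi\le\alpha$ whenever $\theta=0$ and $f$ is log-concave. The first-order power of the median test depends on $(F,\theta)$ only through $f(z_0)\theta$. We therefore define the *guaranteed power*
$$GP(\psi)=\inf\{E_{F,\theta}\psi:\ f\text{ log-concave},\ 2\sqrt N f(z_0)\theta\ge\xi\}.$$
The number $\xi$ may depend on $N$, but it converges to a finite positive limit. Write $\ell(x)=e^{-|x|}/2$. The next lemma is an instance of Doksum's comparison [6].

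**Lemma 2.** *If $T$ is a nonincreasing function of the ranks of the $X$'s, then $GP(\psi[T])$ is the power of $\psi[T]$ at $f=\ell$ and $\theta=\xi/\sqrt N$. This applies to $T(J)$ when $J$ is nonincreasing with values in $[0,1]$.*

*Proof.* Given in the Appendices.

## 2 Optimally smoothed median test

### 2.1 The test statistic

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\zeta$ denote a standard normal variable. Put
$$v=\Phi^{-1}(1-\alpha),\qquad \delta=\xi\sqrt{\lambda(1-\lambda)},\qquad K(t)=\frac1\xi\int_{-(1-\lambda)\xi}^{\lambda\xi}\Phi(y-t)\,dy .$$
The kernel $-K'$ is the convolution of a uniform and a normal density. The uniform factor comes from the shift, and the normal factor from the sampling error of the pooled median. We propose
$$T_r=T\big(K\cdot 1(\,\cdot\le t_r)\big)=S_-+\sum_{i\in I,\ i\le r}K(t_i)e_i .$$
The test $\psi[T_r]$ stops at $r$ whenever $t_r\ge-\log N$. It smooths over an order of $\sqrt N$ ranks, which corresponds to a bandwidth of order $N^{-1/2}$. It depends on the design value $\xi$ but needs no knowledge of $F$.

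### 2.2 Asymptotic properties

Our main bound covers all tests, whether or not they are based on ranks.

**Theorem 1.** *Fix $A<\infty$. There is a constant $C$ such that, for all large $N$, all $r\le N$ with $t_r\ge-A$, and every level $\alpha$ test $\psi$ that stops at $r$,*
$$GP(\psi)\le GP(\psi[T_r])+\frac CN .$$

*Proof.* The main step shows that the spacings carry almost no further information. The details are in the Appendices.

To describe the powers themselves, put
$$\beta_N(D)=\Phi(\delta-v)-\frac{\delta\varphi(\delta-v)}{\sqrt N}\left\{\int_{-\infty}^\infty K(1-K)\,dt+D\right\}.$$
In statements of limits, $\lambda$, $\xi$, $\delta$ and $K$ stand for their limiting values.

**Theorem 2.** *Let $J=J_N$ be uniformly bounded, and assume that*
$$\frac2{\sqrt N}\sum_{i\in I}\{J(t_i)-K(t_i)\}^2\to D<\infty .$$
*Then the power of $\psi[T(J)]$ at $f=\ell$ and $\theta=\xi/\sqrt N$ is $\beta_N(D)+o(N^{-1/2})$. If $J$ is nonincreasing with values in $[0,1]$, this is also its guaranteed power.*

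Thus a score function loses power in proportion to its squared $L^2$ distance from $K$. Define
$$D(s)=\int_s^\infty K^2dt,\qquad D_+=D(0),\qquad D_-=\int_{-\infty}^0(1-K)^2dt .$$

**Corollary 1.** *The following hold with error $o(N^{-1/2})$.*

1. *The median test has guaranteed power $\beta_N(D_-+D_+)$.*
2. *If $t_r\to s\in\mathbb R$, the supremum of $GP$ over level $\alpha$ tests that stop at $r$ is $\beta_N(D(s))$. For tests that stop at the median, it is $\beta_N(D_+)$.*
3. *The supremum of $GP$ over all level $\alpha$ tests is $\beta_N(0)$.*

The largest gain in guaranteed power over the median test, without passing the median, is therefore
$$\frac{\delta\varphi(\delta-v)}{\sqrt N}\,D_-+o(N^{-1/2}).$$
If $m=n$, then $K(-t)=1-K(t)$ and $D_-=D_+$. In that case this gain is asymptotically half of the gain available from the complete data.

**Remark 1.** Theorem 1 covers $\widetilde M$ with any kernel, and with any bandwidth and critical value computed from the data up to the median, provided the resulting test has level $\alpha$. The proof uses the level only at the translates of one log-concave density, which depends on $N$. If the size there is at most $\alpha+\epsilon$ with $\epsilon\ge0$, the bound increases by at most $C\epsilon$.

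**Remark 2.** Nothing changes if only infinitely differentiable log-concave densities are admitted. Convolution with a narrow normal density preserves log-concavity and approximates both $f$ in $L^1$ and $f(z_0)$. Our bounds concern the worst case, and they do not exclude larger gains at a particular density.

## 3 Two-stage median test

The remaining loss $D(s)$ can be reduced by continuing the experiment in doubtful cases. A *two-stage test* first observes the data up to rank $r$. It then rejects with probability $\psi^-$, accepts with probability $1-\psi^+$, and otherwise observes all the data before deciding. Thus $\psi^-$ and $\psi^+$ stop at $r$, and the overall test satisfies $\psi^-\le\psi\le\psi^+$.

Let $\mathcal T(r,\pi)$ be the class of level $\alpha$ two-stage tests for which $E(\psi^+-\psi^-)\le\pi$ under every log-concave null distribution.

**Theorem 3.** *Assume that $t_r\to s\in\mathbb R$ and $N^{1/4}\pi_N\to\kappa\in[0,\infty]$, and put $b=\kappa/\{2\sqrt2\,\varphi(v)\}$. Then*
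$$\sup_{\psi\in\mathcal T(r,\pi_N)}GP(\psi)=\beta_N\Big(E\big(\sqrt{D(s)}\,|\zeta|-b\big)_+^2\Big)+o(N^{-1/2}),$$
*where the expectation is zero if $b=\infty$. Distribution-free rank tests attain this expansion.*

*Proof.* The attaining tests continue only when $T_r$ is close to the critical value. The details are in the Appendices.

A continuation probability $o(N^{-1/4})$ is of no use at this order. The complete-data value $\beta_N(0)$ is reached exactly when $N^{1/4}\pi_N\to\infty$. In particular, it is reached by tests that stop at the median with null probability tending to one.

## 4 Numerical study

Keep $f(z_0)\theta$ and the sampling proportions fixed, and add $d\sqrt N$ observations. This multiplies $\delta$ by $1+d/(2\sqrt N)+O(1/N)$, which has the same effect on $\beta_N(D)$ as lowering $D$ by $d/2$. A loss $D$ therefore corresponds to a Hodges–Lehmann deficiency [13] of $\{2D+o(1)\}\sqrt N$ observations.

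Let $\Xi$ and $\Xi'$ be independent with survival function $K$. Then
$$\int|K-J_0|=E|\Xi|,\qquad \int K(1-K)=\tfrac12E|\Xi-\Xi'|,$$
and the difference of these two integrals is $D_-+D_+$. For $m=n$, integration gives
$$\int|K-J_0|=\frac{(1+\delta^2)\{2\Phi(\delta)-1\}}{2\delta}+\varphi(\delta),\qquad \int K(1-K)=\frac{E|2\delta+\sqrt2\zeta|^3-8/\sqrt\pi}{24\delta^2}.$$

**Table 1.** Values of these formulas for $m=n$ and $\alpha=0.05$

| first-order power $\Phi(\delta-v)$ | 0.50 | 0.80 | 0.90 | 0.95 |
|---|---|---|---|---|
| $\int K(1-K)$ | 0.783 | 1.000 | 1.124 | 1.231 |
| $D_-=D_+$ | 0.167 | 0.222 | 0.255 | 0.283 |
| $2(D_-+D_+)$ | 0.67 | 0.89 | 1.02 | 1.13 |

At 90% power, the median test asymptotically needs about $1.02\sqrt N$ more observations than the best complete-data test. Smoothing below the median saves about $0.51\sqrt N$ of them. Compared with its own first-order power formula, the median test needs about $3.27\sqrt N$ more observations in the double exponential case. This large correction is consistent with the finite-sample weakness reported in [9].

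## References

[1] V. E. Bening and A. V. Sipina. Asymptotic expansion for the power of test based on sample median in the case of Laplace distribution. *Inform. Primen.* 4(1) (2010), 18–23.

[2] P. J. Bickel, D. M. Chibisov and W. R. van Zwet. On efficiency of first and second order. *Int. Statist. Rev.* 49 (1981), 169–175.

[3] P. J. Bickel and W. R. van Zwet. Asymptotic expansions for the power of distributionfree tests in the two-sample problem. *Ann. Statist.* 6 (1978), 937–1004.

[4] L. H. Y. Chen, L. Goldstein and Q.-M. Shao. *Normal Approximation by Stein's Method.* Springer, 2011.

[5] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley, 1968.

[6] K. Doksum. Starshaped transformations and the power of rank tests. *Ann. Math. Statist.* 40 (1969), 1167–1176.

[7] A. Dvoretzky, J. Kiefer and J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* 27 (1956), 642–669.

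[8] R. A. Fisher. Two new properties of mathematical likelihood. *Proc. Roy. Soc. A* 144 (1934), 285–307.

[9] B. Freidlin and J. L. Gastwirth. Should the median test be retired from general use? *Amer. Statist.* 54 (2000), 161–164.

[10] J. L. Gastwirth. Asymptotically most powerful rank tests for the two-sample problem with censored data. *Ann. Math. Statist.* 36 (1965), 1243–1247.

[11] J. Hájek. Some extensions of the Wald–Wolfowitz–Noether theorem. *Ann. Math. Statist.* 32 (1961), 506–523.

[12] J. Hájek, Z. Šidák and P. K. Sen. *Theory of Rank Tests*, 2nd ed. Academic Press, 1999.

[13] J. L. Hodges and E. L. Lehmann. Deficiency. *Ann. Math. Statist.* 41 (1970), 783–801.

[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963), 13–30.

[15] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.* 11 (1983), 286–295.

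[16] R. A. Korolev and V. E. Bening. On the power of an asymptotically optimal test for the case of Laplace distribution. *Banach Center Publ.* 90 (2010), 27–38.

[17] A. M. Mood. On the asymptotic efficiency of certain nonparametric two-sample tests. *Ann. Math. Statist.* 25 (1954), 514–522.

[18] T. Moriyama and Y. Maesono. Smoothed nonparametric two-sample tests. arXiv:1704.07977 (2017). Our numbering refers to this version.

## 5 Appendices

### Proof of Lemma 1

Put $\bar K=1-K^*$. The moment condition gives $t\bar K(t)\to0$. Since $(\bar K^2)'=-2k^*\bar K$,
$$A^*_{1,1,1}-A^*_{1,1}=-\int_0^\infty tk^*\bar K\,dt=\frac12\int_0^\infty t(\bar K^2)'dt=-\frac12\int_0^\infty\bar K^2dt .$$
This is negative because $\bar K$ is continuous and $\bar K(0)=1$. ∎

### Proof of Lemma 2

Rescale the data so that $f(z_0)=1/2$ and $\theta\ge\xi/\sqrt N$. The function $f\circ F^{-1}$ is concave on $(0,1)$, because its right derivative is $(\log f)'_+\circ F^{-1}$. Hence $f(F^{-1}(u))\ge\min(u,1-u)$, with equality for the distribution function $F_\ell$ of $\ell$. It follows that
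$$F^{-1}(u)-F^{-1}(u')\le F_\ell^{-1}(u)-F_\ell^{-1}(u')\qquad(u'<u).$$
Generate the samples for $(F,\theta)$ and for $(F_\ell,\xi/\sqrt N)$ from the same uniform variables. If $Y_j<X_i$ in the first model, the inequality shows that $Y_j<X_i$ in the second. Every $X_i$ thus has a rank at least as small in the first model, so $\psi[T]$ is at least as large there. ∎

### Preliminaries for Theorems 1–3

From now on $\theta=\xi/\sqrt N$ and $\sigma=\sqrt{\lambda(1-\lambda)}/2$, so that $2\theta\sigma\sqrt N=\delta$. All statements are for large $N$. Constants $C$ may depend on $\alpha$, $A$, the moment order $p\ge2$, and the limits of $\lambda$ and $\xi$. They do not depend on $N$, $i$, $r$ or the test.

*Two simple hypotheses.* Put $x_1=-(1-\lambda)\theta$ and $x_2=\lambda\theta$, and define
$$\rho(x)=\lambda|x-x_1|+(1-\lambda)|x-x_2|,\qquad g(x)=\frac{e^{-\rho(x)}}{2\Gamma},$$
where $\Gamma$ makes $g$ a density. This density is log-concave. The function $\rho(x)-|x|$ vanishes outside $[x_1,x_2]$, and on that interval its graph is a triangle of height $2\lambda(1-\lambda)\theta$. Thus $\Gamma=1-\lambda(1-\lambda)\theta^2/2+O(\theta^3)$ and $\int|g-\ell|=O(\theta^2)$. Writing $G$ for the distribution function of $g$, we obtain
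$$\Gamma^N\to e^{-\delta^2/2},\qquad 2G(x)-1=x+O(x^2+\theta^2)\quad\text{uniformly in }x. \tag{1}$$

Under $P_0$, all observations have density $g$. Under $P_1$, the $X$'s have density $\ell(\cdot-x_1)$ and the $Y$'s have density $\ell(\cdot-x_2)$. Norms $\|\cdot\|_p$ refer to $P_0$. Let
$$H(x)=\frac1\theta\int_{x_1}^{x_2}1(x\le y)\,dy,\qquad H_i=H(Z_{(i)}).$$
Since $|x-x_2|-|x-x_1|=\theta\{2H(x)-1\}$ and $\sum e_i=0$,
$$L=\frac{dP_1}{dP_0}=\Gamma^Ne^{2\theta V},\qquad V=\sum_{i=1}^Ne_iH_i. \tag{2}$$
Hoeffding's inequality [14], applied to the numbers of observations below $x_1$ and $x_2$, gives the first of the following bounds. The second follows from the definition of $K$:
$$\|H_i-J_0(t_i)\|_p\le Ce^{-t_i^2/C},\qquad |K(t)-J_0(t)|\le Ce^{-t^2/C}. \tag{3}$$

*The labels.* Under $P_0$, the labels $\varepsilon_i$ are uniformly permuted and independent of the order statistics [12]. They are negatively associated [15]. Hence $E_0\prod e^{d_ie_i}\le\prod E_0e^{d_ie_i}\le\exp(\sum d_i^2/8)$ for constants $d_i$ of one sign. For arbitrary signs, Cauchy–Schwarz gives the bound $\exp(\sum d_i^2/4)$. If the $d_i$ are uniformly bounded functions of the order statistics, conditioning on them yields
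$$\Big\|\sum d_ie_i\Big\|_p\le C\Big(\sum\|d_i\|_p^2\Big)^{1/2},\qquad \Big\|\exp\Big(2\theta\Big|\sum d_ie_i\Big|\Big)\Big\|_p\le C. \tag{4}$$

We also use the permutation central limit theorem [11]. For constants $d_i$ with mean $\bar d$, the sum $\sum d_ie_i$ has variance $\frac N{N-1}\lambda(1-\lambda)\sum(d_i-\bar d)^2$. It is asymptotically normal if $\max(d_i-\bar d)^2/\sum(d_i-\bar d)^2\to0$ and $\lambda$ stays away from $0$ and $1$.

*Hypergeometric probabilities.* Draw $r'=\lfloor N'/2\rfloor$ labels from $m'$ ones and $n'$ zeros, where $N'=m'+n'$ and both $m'$ and $n'$ are of order $N$. The probability of $j$ ones is
$$p_j=B_{m'}(j)B_{n'}(r'-j)/B_{N'}(r'),\qquad B_a(j)=2^{-a}\binom aj .$$
Put $\varsigma^2=m'n'/(4N')$ and $x=(j-m'r'/N')/\varsigma$. Stirling's formula for these symmetric binomial probabilities [5, Chapter VII] gives
$$\max_jp_j\le\frac C{\sqrt N},\qquad p_j=\frac{\varphi(x)}\varsigma\Big\{1+O\Big(\frac{1+x^4}N\Big)\Big\}\quad(|x|\le N^{1/4}). \tag{5}$$

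Let $\mathcal H$ be generated by the order statistics and $(\varepsilon_i)_{i\in I}$. There are equally many ranks below and above $I$. Given $\mathcal H$, the variable $S_-$ is therefore a translate of such a hypergeometric count, with mean $-\frac12\sum_{i\in I}e_i$. For any constant $c$ and any $\mathcal H$-measurable $x\ge0$, it follows that
$$P_0(|T_r-c|\le x\mid\mathcal H)\le C(1+x)/\sqrt N. \tag{6}$$

Let $c_r$ be the critical value of $T_r$. By (4), $\|T_r-T(J_0)\|_2=o(\sqrt N)$. Then (1) and (5) give, uniformly in $r$,
$$\frac{c_r}{\sigma\sqrt N}\to v,\qquad k_r:=\Gamma^Ne^{2\theta c_r}\to\frac{\varphi(\delta-v)}{\varphi(v)}. \tag{7}$$

*Removing the location.* Let $\mathcal D$ be generated by all the spacings, and let $\mathcal G_r$ be generated by $\mathcal D$ and $\varepsilon_1,\dots,\varepsilon_r$. For a test $\psi$ that stops at $r$, we use the usual Hunt–Stein average over translations of the data vector $z$:
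$$\bar\psi(z)=\frac1{2a}\int_{-a}^a\psi(z-z_{(1)}+\mu)\,d\mu .$$
This test is $\mathcal G_r$-measurable. It differs from $(2a)^{-1}\int_{-a}^a\psi(z+\mu)\,d\mu$ by at most $|z_{(1)}|/a$. Translates of $P_0$ are null distributions, and translates of $P_1$ occur in the definition of $GP$. So if $\psi$ has level $\alpha$ and $a=a_N$ is large enough,
$$E_0\bar\psi\le\alpha+N^{-2},\qquad E_1\bar\psi\ge GP(\psi)-N^{-2}. \tag{8}$$

### Proof of Theorem 1

We first show that, even given all spacings, the conditional mean of $H_i$ is nearly the deterministic score $K(t_i)$.

**Lemma 3.** *For $i\in I$, we have $\|E_0[H_i\mid\mathcal D]-K(t_i)\|_p\le CN^{-1/4}(1+|t_i|)^{-1}$.*

*Proof.* Let $G_N$ be the pooled empirical distribution function, and put
$$\mathbb G=2\sqrt N(G_N-G),\qquad Q_i=\sqrt NZ_{(i)}-t_i,\qquad \Sigma=\frac1{\sqrt N}\sum_j\rho'(Z_{(j)}).$$
By the Dvoretzky–Kiefer–Wolfowitz inequality [7], every moment of $\sup|\mathbb G|$ is bounded, uniformly in the sample size and the distribution. Also,
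$$\sqrt N\{2G(Z_{(i)})-1\}=t_i+N^{-1/2}-\mathbb G(Z_{(i)}). \tag{9}$$

Since $g/\ell$ is bounded above and away from zero,
$$|x|\le C\,\frac{|2G(x)-1|+\theta^2}{G(x)\{1-G(x)\}}.$$
The variables $G(Z_{(i)})$ and $1-G(Z_{(i)})$ have beta distributions with both parameters asymptotic to $N/2$, so their negative moments are bounded. Hence (9) gives $\|\sqrt NZ_{(i)}\|_p\le C(1+|t_i|)$.

By (1), (9) and $\lambda x_1+(1-\lambda)x_2=0$,
$$\begin{aligned}
Q_i&=-\mathbb G(Z_{(i)})+O\big(N^{-1/2}(1+NZ_{(i)}^2)\big),\\
\Sigma&=-\lambda\mathbb G(x_1)-(1-\lambda)\mathbb G(x_2)+O(N^{-1/2}).
\end{aligned}\tag{10}$$
In particular, $\|Q_i\|_p\le C$.

For $x\ge1$, let $\omega(x)$ be the oscillation of $\mathbb G$ on $[-x/\sqrt N,x/\sqrt N]$. The number $\nu$ of observations in this interval is binomial with mean at most $Cx\sqrt N$. Applying [7] conditionally on $\nu$ gives
$$\|\omega(x)\|_p\le CN^{-1/2}\big(\|\sqrt\nu\|_p+\|\nu-E_0\nu\|_p\big)\le Cx^{1/2}N^{-1/4}.$$
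Put $\omega^*=\sum_{j\ge0}2^{-j}\omega(2^j)$. Then $\|\omega^*\|_p\le CN^{-1/4}$, and $\omega(x)\le2x\omega^*$ for all $x\ge1$. By (10), $|Q_i-\Sigma|\le C(1+NZ_{(i)}^2)(\omega^*+N^{-1/2})$, and so
$$\|Q_i-\Sigma\|_p\le CN^{-1/4}(1+|t_i|)^2. \tag{11}$$

The function $u_z(w)=\Phi(w\wedge z)\{1-\Phi(w\vee z)\}/\varphi(w)$ solves Stein's equation
$$u_z'(w)-wu_z(w)=1(w\le z)-\Phi(z),$$
and $0<u_z\le1$, $|u_z'|\le1$ [4, Chapter 2]. For $|w|\le|z|/2$, the explicit formula gives $u_z(w)\le Ce^{-3z^2/8}$. Consequently,
$$u_z(w)\le C(1+|w|)^3(1+|z|)^{-3}\quad\text{for all }w,z. \tag{12}$$

Given $\mathcal D$, the density of $Q_i$ at $w$ is proportional to
$$\exp\Big\{-\sum_j\rho\big((w+t_i)/\sqrt N+Z_{(j)}-Z_{(i)}\big)\Big\}.$$
Its logarithmic derivative at $Q_i$ is $-\Sigma$. Integration by parts gives $E_0[u_z'(Q_i)\mid\mathcal D]=E_0[\Sigma u_z(Q_i)\mid\mathcal D]$, and therefore
$$P_0(Q_i\le z\mid\mathcal D)-\Phi(z)=E_0[(\Sigma-Q_i)u_z(Q_i)\mid\mathcal D].$$
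Set $z=y-t_i$ and average over $y\in[-(1-\lambda)\xi,\lambda\xi]$. The left side becomes $E_0[H_i\mid\mathcal D]-K(t_i)$. By (11), (12) and Hölder's inequality, the right side has norm at most $CN^{-1/4}(1+|t_i|)^{2-3}$. ∎

Next, fix $r$ with $t_r\ge-A$, and put
$$\psi^*=\psi[T_r],\qquad \Lambda=e^{2\theta(T_r-c_r)},\qquad \mathcal E_r(\psi)=E_0\big[|\Lambda-1|\,|\psi^*-\psi|\big].$$

**Lemma 4.** *For every $\mathcal G_r$-measurable test $\psi$ and every $\eta\in(0,1]$,*
$$\big|E_1(\psi^*-\psi)-k_rE_0(\psi^*-\psi)-k_r\mathcal E_r(\psi)\big|\le\eta k_r\mathcal E_r(\psi)+\frac C{\eta N}.$$

*Proof.* Define the $\mathcal H$-measurable variable
$$\Delta=\sum_{i\in I}e_i\{H_i-K(t_i)\}+\sum_{i\in I,\ i>r}e_iK(t_i).$$
Then $V-T_r-\Delta=\sum_{i\notin I}e_i\{H_i-J_0(t_i)\}$. By (2)–(4),
$$\|L-k_r\Lambda e^{2\theta\Delta}\|_1=O(N^{-2}),\qquad \|\Delta\|_p\le CN^{1/4},\qquad \|\Lambda\|_p\le C.$$
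The remainder $R_0=e^{2\theta\Delta}-1-2\theta\Delta$ lies between $0$ and $2\theta^2\Delta^2e^{2\theta|\Delta|}$, so $\|R_0\|_p\le CN^{-1/2}$.

Write $S_r=\sum_{i\le r}e_i$. Given $\mathcal G_r$, the variable $\Delta$ has the same conditional mean as $\Delta_1+\Delta_2$, where
$$\Delta_1=\sum_{i\in I}e_i\{E_0[H_i\mid\mathcal D]-K(t_i)\},\qquad \Delta_2=-\frac{S_r}{N-r}\sum_{i\in I,\ i>r}K(t_i).$$
We take $\Delta_2=0$ if its sum is empty. The variable $\Delta_1$ is $\mathcal H$-measurable, and Lemma 3 and (4) give $\|\Delta_1\|_p\le C$. If the sum in $\Delta_2$ is not empty, then $N-r\ge N/3$, and (3) gives
$$\sum_{i>r}K(t_i)\le\frac{C\sqrt N}{1+|t_r|},\qquad |S_r-T_r|\le C\sqrt N(1+|t_r|). \tag{13}$$
Thus $|\Delta_2|\le C(1+|T_r|/\sqrt N)$.

It follows that $R=2\theta(\Delta_1+\Delta_2)+R_0$ satisfies $\|R\|_p\le CN^{-1/2}$. Since $\Lambda(\psi^*-\psi)$ is $\mathcal G_r$-measurable,
$$E_1(\psi^*-\psi)-k_rE_0(\psi^*-\psi)=k_rE_0[(\Lambda-1+\Lambda R)(\psi^*-\psi)]+O(N^{-2}).$$
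The term containing $\Lambda-1$ equals $k_r\mathcal E_r(\psi)$. For the other term, put $\Omega=\{|R|>\eta|1-1/\Lambda|\}$. Then
$$\Lambda|R|\,|\psi^*-\psi|\le\eta|\Lambda-1|\,|\psi^*-\psi|+\Lambda|R|1_\Omega .$$
It remains to show that $E_0[\Lambda|R|1_\Omega]\le C/(\eta N)$.

The part where $|R|>\eta/2$ contributes at most $(2/\eta)E_0[\Lambda R^2]\le C/(\eta N)$. On the rest of $\Omega$, we have $|1-1/\Lambda|<1/2$. There $\Lambda<2$ and
$$2\theta|T_r-c_r|\le2|1-1/\Lambda|\le2|R|/\eta\le1 .$$
By (7), this forces $|T_r|\le C\sqrt N$, and hence $|R|\le R':=2\theta|\Delta_1|+R_0+C\theta$. The variable $R'$ is $\mathcal H$-measurable, and $\|R'\|_2\le CN^{-1/2}$. By (6), this part contributes at most
$$2E_0\Big[R'\,1\Big(|T_r-c_r|\le\frac{R'}{\eta\theta}\Big)\Big]\le\frac C{\sqrt N}E_0\Big[R'+\frac{R'^2}{\eta\theta}\Big]\le\frac C{\eta N}.\qquad∎$$

To finish the proof of Theorem 1, apply Lemma 4 to $\bar\psi$ with $\eta=1$. It gives
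$$E_1\bar\psi\le E_1\psi^*+k_r(E_0\bar\psi-\alpha)+C/N .$$
By Lemma 2, $E_1\psi^*=GP(\psi^*)$. The theorem and Remark 1 now follow from (7) and (8). ∎

### Proof of Theorem 2 and Corollary 1

From here on, $\psi^*$ and $\Lambda$ refer to $r=N$, and constants may also depend on the sequence $J$. Put
$$\tau=\sqrt2\,\sigma N^{1/4},\qquad U=\frac{T_N-c_N}\tau,\qquad W=\frac{T(J)-T_N}\tau .$$
Then $\Lambda=\exp(\sqrt2\,\delta N^{-1/4}U)$. The variable $W$ is $\mathcal H$-measurable, and its moments are bounded by (4). Its coefficients are supported on $|I|=o(N)$ ranks, so its variance tends to $D$. The permutation central limit theorem, or Chebyshev's inequality if $D=0$, shows that $W\to\sqrt D\,\zeta$ in distribution.

**Lemma 5.** *Let $q$ be a Borel function with $|q(u,w)|\le C(1+|w|)\,1\{|u|\le C(1+|w|)\}$. Suppose that, for each $w$, only finitely many points $(u,w)$ are discontinuities of $q$. Then*
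$$N^{1/4}E_0q(U,W)\to\sqrt2\,\varphi(v)\,E\int q(u,\sqrt D\,\zeta)\,du .$$

*Proof.* Given $\mathcal H$, the variable $U$ lies on a lattice of span $1/\tau$. By (4), the $\mathcal H$-measurable variables $T_N-S_-$ and $\sum_{i\in I}e_i$ are at most $N^{1/3}$ in absolute value with probability tending to one. On that event, (5) and (7) show that each lattice point in a fixed bounded interval has conditional probability $\{\varphi(v)+o(1)\}/(\sigma\sqrt N)$, uniformly. Off that event, it has conditional probability at most $C/\sqrt N$.

Since $\tau/(\sigma\sqrt N)=\sqrt2N^{-1/4}$, Riemann sums prove the claim for continuous $q$ with compact support. This is vague convergence of measures, so it extends to bounded, compactly supported $q$ whose discontinuities form a null set for the limit. Finally, by (6), the region $|W|>x$ contributes at most $CE_0[(1+|W|)^21(|W|>x)]$. This tends to zero as $x\to\infty$, uniformly in $N$. ∎

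The next lemma includes a parameter $b$ for use in Theorem 3.

**Lemma 6.** *Fix $0\le b<\infty$. Let $T'$ be the middle value among $T(J)-b\tau$, $T_N$ and $T(J)+b\tau$. Its critical value is $c'=c_N+o(\tau)$, and*
$$\sqrt N\,E_1(\psi^*-\psi[T'])\to\delta\varphi(\delta-v)\,E(\sqrt D\,|\zeta|-b)_+^2 .$$

*Proof.* We have $T'=T_N+\tau\chi(W)$, where $\chi(w)=\operatorname{sgn}(w)(|w|-b)_+$. Since $\chi$ is odd, Lemma 5 gives, for each fixed $y$,
$$N^{1/4}\{P_0(U+\chi(W)>y)-P_0(U>0)\}\to-\sqrt2\,\varphi(v)y .$$
By (6), $P_0(U>0)=\alpha+O(N^{-1/2})$. Taking small $y$ of either sign shows that $y_N=(c'-c_N)/\tau\to0$.

The two tests therefore agree when $|U|>1+|W|$, and the complementary event has probability $O(N^{-1/4})$. Moreover,
$$|\Lambda-1|=\sqrt2\,\delta N^{-1/4}|U|+O\big(N^{-1/2}U^2(1+\Lambda)\big).$$
By Hölder's inequality, the error term contributes $o(N^{-1/2})$ to $\mathcal E_N(\psi[T'])$.

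Next, $|\psi^*-\psi[T']|=1\{U(U+\chi(W))<0\}$ unless $U=0$ or $|U+\chi(W)|\le|y_N|$. The first exception contributes nothing. The second contributes $o(N^{-1/2})$, by Lemma 5 with $|y_N|$ replaced by an arbitrarily small constant. Since $\int|u|1\{u(u+\chi)<0\}\,du=\chi^2/2$, Lemma 5 yields
$$\sqrt N\,\mathcal E_N(\psi[T'])\to\delta\varphi(v)\,E\chi(\sqrt D\,\zeta)^2 .$$
Both tests have size $\alpha$. The claim follows from (7) and Lemma 4 with $\eta=N^{-1/4}$. ∎

**Lemma 7.** *The median test satisfies $E_1\psi[T(J_0)]=\beta_N(D_-+D_+)+o(N^{-1/2})$.*

*Proof.* Put $S=T(J_0)$, $\bar S=S/(\sigma\sqrt N)$ and $r_0=\lfloor N/2\rfloor$. With $d_i=H_i-J_0(t_i)$, we have $V=S+\Delta_0$, where $\Delta_0=\sum d_ie_i$.

For $i\le r_0$, we have $d_i\le0$ and $E_0[e_i\mid S]=S/r_0$. For $i>r_0$, we have $d_i\ge0$ and $E_0[e_i\mid S]=-S/(N-r_0)$. Lemma 3 and (3) therefore give
$$E_0[\Delta_0\mid S]=-\frac{\mu_NS}{\sqrt N},\qquad \mu_N\to\int|K-J_0|,$$
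where $\mu_N$ is deterministic.

Given $S$, the labels are exchangeable within each half. Together with $e_i^2=\lambda(1-\lambda)+(1-2\lambda)e_i$, this gives
$$E_0[e_i^2\mid S]=\lambda(1-\lambda)+O(|S|/N),\qquad E_0[e_ie_j\mid S]=O\big((1+\bar S^2)/N\big)\quad(i\ne j).$$
By (3), $\sum E_0d_i^2\le C\sqrt N$ and $\|\sum|d_i|\|_2\le C\sqrt N$. Hence $E_0[\Delta_0^2\mid S]$ is a constant of size $O(\sqrt N)$, plus $O(1+\bar S^2)$.

Expand $e^{2\theta\Delta_0}$ in (2) to second order. By (3) and (4), the third-order remainder is $O(N^{-3/4})$ in every $L^p$. Thus, for some bounded constants $A_N$,
$$\big\|E_0[L\mid S]-A_Ne^{\delta'\bar S}\big\|_1=O(N^{-3/4}),\qquad \delta'=\delta(1-\mu_N/\sqrt N). \tag{14}$$

Suppose the median test rejects with probability $\gamma$ at its critical value $c$, and put $v'=(c+\frac12-\gamma)/(\sigma\sqrt N)$. Apply (5) and the midpoint rule, using (4) for the tails. Uniformly for bounded $y$,
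$$E_0e^{y\bar S}=e^{y^2/2}+O(1/N),\qquad E_0\big[\psi[S]e^{y\bar S}\big]=e^{y^2/2}\Phi(y-v')+O(1/N).$$
Taking $y=0$ gives $v'=v+O(1/N)$. Taking $y=\delta'$, and using (14) and $E_0L=1$, gives
$$E_1\psi[S]=\Phi(\delta'-v)+O(N^{-3/4}).$$
The lemma follows because $\int|K-J_0|=\int K(1-K)+D_-+D_+$. ∎

For $J=J_0$, the limit in Theorem 2 is $D=D_-+D_+$. Lemma 6 with $b=0$ and Lemma 7 then give
$$E_1\psi^*=\beta_N(0)+o(N^{-1/2}). \tag{15}$$
For general $J$, Theorem 2 follows from (15), Lemma 6 with $b=0$, and Lemma 2.

If $t_r\to s$, the scores of $T_r$ have $D=D(s)$, by Riemann sums and (3). The scores of $T_N$ have $D=0$. Corollary 1 now follows from Theorems 1 and 2. ∎

### Proof of Theorem 3

Take $T(J)=T_r$ in the preceding notation, so that $D=D(s)>0$. Put $U'=U+W=(T_r-c_N)/\tau$.

*Attainment.* If $\kappa=0$, use $\psi[T_r]$. Otherwise fix $0<b'<b$, and let $T'$ be the statistic of Lemma 6 with parameter $b'$. When $|T_r-c'|>b'\tau$, the sign of $T'-c'$ is already known at rank $r$, and we stop. By Lemma 5 and $c'=c_N+o(\tau)$, the null probability of continuing is
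$$\{2\sqrt2\,\varphi(v)b'+o(1)\}N^{-1/4}.$$
This probability is distribution-free, and it is less than $\pi_N$ for large $N$.

The statistic $T'$ is the middle value of three nonincreasing functions of the $X$-ranks, so it is nonincreasing too. Lemmas 2 and 6 and (15) give
$$GP(\psi[T'])=\beta_N\big(E(\sqrt D\,|\zeta|-b')_+^2\big)+o(N^{-1/2}).$$
Letting $b'$ increase to $b$ sufficiently slowly with $N$ proves attainment.

*Upper bound.* If $\kappa=\infty$, use Corollary 1. Let $\kappa<\infty$, and take any sequence of tests in $\mathcal T(r,\pi_N)$. Apply the same translation average to $\psi^-$, $\psi$ and $\psi^+$. This preserves their order and makes $\bar\psi^\pm$ measurable with respect to $\mathcal G_r$. For a sufficiently long averaging interval, (8) holds and $\gamma=\bar\psi^+-\bar\psi^-$ satisfies $E_0\gamma\le\pi_N+N^{-2}$. We have
$$\mathcal E_N(\bar\psi)\ge E_0\big[(\Lambda-1)_+(1-\bar\psi^+)+(1-\Lambda)_+\bar\psi^-\big]. \tag{16}$$

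Fix $x>b$. On $\{|U'|\le x\}$, (7) and (13) give $|S_r|\le C\sqrt N$. Given $\mathcal G_r$, the remaining labels are uniformly permuted, and the law of
$$-W=\tau^{-1}\sum_{i\in I,\ i>r}K(t_i)e_i$$
depends only on $S_r$. Along any sequence with $|S_r|\le C\sqrt N$, its mean is $O(N^{-1/4})$ and its variance tends to $D$. By the permutation central limit theorem, it converges to the law of $\sqrt D\,\zeta$.

If also $U'\to u$, the conditional law of $N^{1/4}(\Lambda-1)$ converges to that of $\sqrt2\,\delta(u+\sqrt D\,\zeta)$. Put $w(u)=E(\sqrt D\,\zeta-|u|)_+$. Fatou's lemma along subsequences shows that both $E_0[(\Lambda-1)_+\mid\mathcal G_r]$ and $E_0[(1-\Lambda)_+\mid\mathcal G_r]$ are at least
$$\sqrt2\,\delta N^{-1/4}\{w(U')-o(1)\},$$
uniformly on $\{|U'|\le x\}$.

Insert this in (16), and use $(1-\gamma)w(U')\ge\min\{w(U'),w(b)\}-\gamma w(b)$. Lemma 5 gives
$$\liminf\sqrt N\,\mathcal E_N(\bar\psi)\ge\sqrt2\,\delta\Big[\sqrt2\,\varphi(v)\int_{-x}^x\min\{w(u),w(b)\}\,du-\kappa w(b)\Big].$$
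By the definition of $b$, the contribution of $[-b,b]$ cancels $\kappa w(b)$. Letting $x\to\infty$, we obtain
$$\liminf\sqrt N\,\mathcal E_N(\bar\psi)\ge2\delta\varphi(v)\int_{|u|>b}w(u)\,du=\delta\varphi(v)\,E(\sqrt D\,|\zeta|-b)_+^2 .$$
Lemma 4 with $r=N$ and $\eta=N^{-1/4}$, together with (7), (8) and (15), now yields
$$GP(\psi)\le\beta_N\big(E(\sqrt D\,|\zeta|-b)_+^2\big)+o(N^{-1/2}).$$
The sequence of tests was arbitrary, so the bound holds for the supremum. ∎
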